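# Semi-Online Monotonic Consistent Caching with Free Version Selection Has Competitive Ratio Θ(min{s+1, k/log k})

Claude

*Autonomous unpublished manuscript*

## Abstract

In monotonic consistent caching (MCC), every read must see one snapshot of the database, no item may go back in time, and no item may be more than $s$ versions stale. An and Cao introduced the semi-online model of MCC, where all reads are known in advance and only the writes arrive online. They obtained constant competitive ratios when both the policy and the optimum use one fixed rule to choose versions.

We determine the ratio, up to a constant factor, when both may fetch any admissible version. For a cache of $k$ unit-size items and request sequences of unrestricted length, it is $\Theta(\min\{s+1,\,k/\log k\})$, with or without randomization. The lower bound uses exponentially long sequences. It holds even if reads have at most two items and the policy has an unbounded cache and a perfect oracle for obsolete items. The matching policy is deterministic, though we do not claim that it runs in polynomial time.

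## 1 Introduction

A cache in front of a multi-version database makes two kinds of decisions: which items to keep, and which versions of them to fetch. If the reads are known in advance, the first is the classical offline paging problem [3]. This paper concerns the second, in the monotonic consistent caching (MCC) scheme of An and Cao [1].

**Example 1:** An item $a$ is updated before each of its reads, and may be served up to $s$ versions stale. A cache that fetches the oldest admissible version of $a$ soon pays at every read. A cache that fetches the newest version pays once in $s+1$ reads.

The newest version has a risk. Suppose that a large cached set $B$ was overwritten recently, and that a later write changed both $a$ and an item $z$. Once the application has seen this write in $a$, a read $\{a,z\}$ must show it in $z$. After that, every read $\{z,b\}$ with $b\in B$ must fetch $b$ again. A cache that had kept $a$ slightly older could have served all these reads for free. □

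An and Cao study two fixed rules. `Lazy` fetches from the oldest admissible snapshot, and `Eager` from the newest. With `Lazy`, they give an optimal offline policy. They also give a *semi-online* policy, which knows all reads but no future writes. It is 18-competitive against the best `Lazy` schedule, and it matches that schedule when given a perfect classifier of obsolete items [1, Theorems 4 and 6].

As Example 1 shows, the best `Lazy` schedule can cost about $s+1$ times as much as the best schedule. So how close to the true minimum can a cache get when it knows every future read?

**Contributions.** We answer this up to a constant factor, for all cache sizes $k\ge2$ and staleness bounds $s\ge0$. When any admissible version may be fetched and sequences may be arbitrarily long, the optimal competitive ratio is
$$\Theta\big(\min\{s+1,\ k/\log k\}\big).$$

*Lower bound.* No randomized policy does better, even with unlimited memory and a perfect oracle for obsolete items. Thus neither predicting reads nor classifying obsolete items gives a constant ratio against the true optimum. The hard sequences are exponentially long. They make a policy that overshoots the right version by a single write reload a large set just before the optimum would have to. A binary tree of items detects the overshoot, and the optimum pays only along one root-to-leaf path.

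*Upper bound.* The logarithm in this construction is unavoidable. We prove that a cache needs only $2^{O(f)}$ attempts at choosing versions before it can certify $\Omega(f)$ fetches by the optimum. Taking $f=\Theta(\log k)$ gives a deterministic $O(k/\log k)$-competitive policy for every $s$. In contrast, no deterministic fully online policy has ratio below $k$ [1, 13]. Our policy uses exhaustive search.

**Summary & organization.**

- We review MCC (Section 2), state the main theorem, and separate version selection from eviction (Section 3).
- We prove the lower bound (Section 4).
- We bound the number of version choices that can matter (Section 5).
- From this bound we derive the matching policy (Section 6).

**Related Work.** Earlier work falls into three groups.

*Consistent caches.* The closest work is [1], from which we take the MCC scheme, the semi-online model and the notion of obsolete items. Its semi-online guarantees are stated for `Lazy`, and our results do not contradict them. An, Cao and Zhao [2] study consistent caching over a single-version database. TxCache [12] lets a transaction run on a slightly stale snapshot chosen to suit the cached data. T-Cache [4] detects inconsistent cached reads. Monotonic reads were formulated by Terry et al. [14].

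*Cache policies.* Online paging has ratio $k$ deterministically [13] and $\Theta(\log k)$ with randomization [5]. Marking algorithms extend to items with expiration times [6], and predictions of future requests can improve the ratio [10]. The difficulty there lies in not knowing which items will be read. In our hard instances the reads are known, and one copy of every item fits in the cache.

*Techniques.* We use Yao's averaging principle [15] and phases in the style of flush-when-full [7]. Closure of valid snapshot choices under maximum and minimum parallels the lattice of consistent cuts [11]. The way a new version spreads through later reads is a form of temporal reachability [8]. Database versions play the role of logical timestamps [9].

## 2 Preliminary

All logarithms are to base 2, and all intervals consist of integers.

**Database versions.** A sequence $\ell$ consists of reads $R_1,\dots,R_m$ interleaved with writes. Each request is a nonempty set of unit-size items, and $|R_t|\le k$. The database starts in version 0, and the $i$-th write creates version $i$. Its items are said to be *written at $i$*. Let $\mathrm{now}(t)$ be the number of writes before $R_t$.

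For an item $d$ and a version $\tau$, let $\lfloor\tau\rfloor_d$ be the largest $i\le\tau$ at which $d$ is written, or 0 if there is none. The pair $(d,\lfloor\tau\rfloor_d)$ is the *copy* of $d$ that is *valid at* $\tau$. A copy $(d,i)$ is *born* at $i$ and *expires* at the next write of $d$. Its *staleness* at $R_t$ is the number of writes of $d$ in $(i,\mathrm{now}(t)]$.

**MCC schedules.** The cache holds at most $k$ copies and is initially empty. A schedule serves each $R_t$ at a *snapshot* $\sigma(t)\le \mathrm{now}(t)$, subject to three conditions.

(a) *Consistency.* For each $d\in R_t$, the copy valid at $\sigma(t)$ is in the cache and is the one served.

(b) *Monotonicity.* If $u<u'$ and $d\in R_u\cap R_{u'}$, then $\lfloor\sigma(u)\rfloor_d\le\sigma(u')$. That is, the later read does not see an older copy.

(c) *Bounded staleness.* Every served copy has staleness at most $s$.

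Condition (c) says that $\sigma(t)\ge\mathrm{low}(t)$. Here $\mathrm{low}(t)$ is the maximum, over $d\in R_t$, of the $(s+1)$-th most recent write of $d$, taken as 0 if there is no such write. In particular, if $\mathrm{low}(t)>0$, then some item of $R_t$ is written at $\mathrm{low}(t)$.

We call a map from an interval of read indices to versions *monotone* if it satisfies (b). Constant maps are monotone. Since each $\lfloor\cdot\rfloor_d$ is nondecreasing, the pointwise maximum and minimum of monotone maps are monotone.

The *cost* of a schedule is the number of fetches. Let $\mathrm{OPT}$ be the minimum cost for $\ell$.

**Remark.** The schedules of [1] fetch only on demand, and do nothing when the cache can already serve the read. Any schedule $P$ can be put in this form online at no extra cost. Simulate $P$. When the real cache cannot serve a read, fetch the missing copies that $P$ serves, evicting only copies that $P$ does not hold. Every real copy has already been served by $P$, so monotonicity is preserved. The number of copies held by $P$ but not by the real cache falls with each real fetch, and rises only with a fetch of $P$. We therefore ignore this restriction.

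## 3 Caching with Free Version Selection

**Problem.** With *free version selection*, every schedule satisfying (a)–(c) is allowed, for both the policy and the optimum. A *semi-online* policy knows $R_1,\dots,R_m$ from the start. When it serves $R_t$, it knows only the writes that precede $R_t$.

A policy is *$c$-competitive* if its expected cost on every fixed $\ell$ is at most $c\cdot\mathrm{OPT}+c_0$. The constant $c_0$ may depend on $k$ and $s$, but not on $\ell$.

Following [1], a cached copy is *obsolete* if no valid continuation of the schedule serves a remaining read with it. A *perfect oracle* tells the policy at all times which of its cached copies are obsolete.

**Theorem 1:** *Let $k\ge2$ and $s\ge0$. With free version selection:*

*(1) there is a deterministic semi-online policy that is $\min\{s+2,\ 1+28k/\log k\}$-competitive; and*

*(2) no randomized semi-online policy is $c$-competitive for $c<\frac1{352}\min\{s,\ \frac{k}{6\log k}\}$. This holds even if reads have at most two items and the policy has an unbounded cache and a perfect oracle.* □

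No ratio below 1 is possible, as reads of ever-new items show. Hence Theorem 1 gives the ratio $\Theta(\min\{s+1,k/\log k\})$.

**Separating eviction from versions.** Ignore the writes, and fix an optimal offline paging schedule $\Pi$ for the reads that loads items only on demand. A semi-online policy can compute $\Pi$. Its cost is at most $\mathrm{OPT}$, because forgetting versions turns any MCC schedule into a paging schedule.

Given valid snapshots $\sigma$ chosen online, we keep one copy of each item that $\Pi$ keeps. When $\Pi$ loads an item, we fetch the required copy. When a requested item is resident but its copy is not the required one, we replace the copy and call this a *refresh*. Then
$$\text{cost}\ \le\ \mathrm{OPT}+\text{number of refreshes}.\tag{1}$$
By monotonicity, different refreshes fetch different copies.

**Proposition 2:** *The choice $\sigma(t)=\mathrm{now}(t)$ gives an $(s+2)$-competitive semi-online policy.* □

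**Proof:** These snapshots satisfy (b) and (c). The current copy of $d\in R_t$ is either the copy that an optimal schedule serves at $R_t$, or one of the next $s$ copies of $d$. So we serve at most $(s+1)\mathrm{OPT}$ distinct copies. Now apply (1). □

## 4 Implications of Unknown Writes

We prove Theorem 1(2). Let $N=2^L$, with $L\ge1$, satisfy
$$N\le s\qquad\text{and}\qquad 6LN\le k .$$
We fix one read sequence and choose the writes at random.

### 4.1 The Request Sequence

**Items.** Take a complete binary tree of depth $L$ whose leaves are $0,\dots,N-1$ from left to right. Write $y^i$ for the ancestor of leaf $y$ at depth $i$, so $y^0$ is the root and $y^L=y$. The items are:

- a set $A$ of $L$ *hot* items;
- a set $B$ of $LN$ *cold* items;
- a *gate* $g_w$ for each non-root node $w$;
- *relays* $z_{j,0},\dots,z_{j,L}$ for each $j\in[1,N]$.

There are $2LN+3N+L-2\le 6LN\le k$ items in total.

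**Reads.** A *pass* reads every item once, as a singleton request. A *block* is two consecutive passes. For a leaf $y$, the sequence $\mathrm{probe}_j(y)$ consists of
$$\{z_{j,i-1},\,g_{y^i}\},\ \{g_{y^i},\,z_{j,i}\}\qquad\text{for } i=1,\dots,L\text{ in order},$$
followed by $\{z_{j,L},b\}$ for every $b\in B$.

Let $S_{N+1}$ be empty. For $j=N,\dots,1$, let $S_j$ consist of:

(i) $N-1$ blocks, numbered $0,\dots,N-2$;

(ii) the *links* $\{a,z_{j,0}\}$ for all $a\in A$; and

(iii) $\mathrm{probe}_j(N-1),\ S_{j+1},\ \mathrm{probe}_j(N-2),\ S_{j+1},\ \dots,\ \mathrm{probe}_j(1),\ S_{j+1}$.

The read sequence is $S_1$ repeated $Q$ times. Each repetition is an *epoch*, and has length $N^{O(N)}$.

**Writes.** Independently for each epoch, draw $x_1,\dots,x_N$ independently and uniformly from $[0,N-2]$. The epoch itself is the *active* occurrence of $S_1$. The active occurrence of $S_{j+1}$ is the one that directly follows $\mathrm{probe}_j(x_j+1)$ in the active $S_j$.

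*Round $j$* is the part of the active $S_j$ up to the end of $\mathrm{probe}_j(x_j+1)$. The $N$ rounds of an epoch are thus consecutive. The following writes belong to round $j$, and there are no other writes. Block numbers refer to the active $S_j$.

- Just before block 0 come writes $W_0,\dots,W_{N-1}$. The write $W_y$ updates $A$, the relays $z_{j,0},\dots,z_{j,L}$, and the gates $g_{y^1},\dots,g_{y^L}$. In addition, $W_0$ updates $B$.
- These are followed at once by $s-N+1$ writes to $A$.
- Just before each of blocks $1,\dots,x_j$ comes one more write to $A$.

Within a round, *level $y$* is the version created by $W_y$, and *level $-1$* is the version just before $W_0$. In block $y\le x_j$, the set $A$ has been written
$$(N-1-y)+(s-N+1)+y=s$$
times since $W_y$. So the oldest admissible copy of a hot item in this block is the one born at level $y$.

### 4.2 Analysis

**Lemma 3:** *For every outcome of the random choices, $\mathrm{OPT}\le(11Q+6)LN$.* □

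**Proof:** We keep one copy of every item. To *set* an item to a version is to replace its copy by the one valid at that version. At the very start, and at the end of round $N$ of each epoch, set all items to the current version. In round $j$, with $x=x_j$, set the following items to level $x$.

- Just before the first read of the round: the hot items, the relay $z_{j,0}$, and the gates of both children of each of $x^0,\dots,x^{L-1}$.
- At the same moment: all gates of depth $i$, for each $i\in[1,L]$ such that $2^i$ divides $j-1$.
- For $i\ge1$: the relay $z_{j,i}$, just before the first $\mathrm{probe}_j(y)$ of the round with $y^i=x^i$, if there is one.

Every $\mathrm{probe}_j(y)$ of the round has $y>x$, so the last rule never sets $z_{j,L}$.

*Cost.* The first and third rules together cost at most $4L$ per round. The second costs at most $\sum_{i=1}^L2^i\cdot N/2^i=LN$ per epoch. Setting all items costs at most $6LN$. An epoch therefore costs at most $11LN$, and the initial load costs at most $6LN$.

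*Monotonicity and staleness.* Copies only move forward. Hot items have staleness at most $s$, by the count above. A cold item or a relay is written $N\le s$ times per epoch. A gate of depth $i$ is written $N/2^i$ times per round and is set once every $2^i$ rounds, so its staleness is at most $N$.

*Consistency.* From the end of round $N$ to the end of the epoch, all copies are current. Singleton reads are always consistent. It remains to check the two-item reads of round $j$.

Let $e$ be the version at the start of the epoch, before its first write. Every cached copy is valid at some version between $e$ and the present. A two-item read inside an inactive $S_{j+1}$ contains a relay $z_{j',i}$ with $j'>j$. That relay has not been written since $e$, so its copy is valid at all those versions, and the read is consistent. The links of the active $S_j$ are consistent at level $x$.

Now consider $\mathrm{probe}_j(y)$, where $y>x$. The leaves below $x^i$ form an interval containing $x$, and the probes come in decreasing order of $y$. Hence $z_{j,i}$ has been set to level $x$ exactly when $y^i=x^i$. Otherwise its copy is valid at every version from $e$ to level $-1$, and we call it *old*. Consider the two reads that contain $g_{y^i}$.

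- If $y^i=x^i$, then the gate and both relays have been set to level $x$.
- If $y^i\ne x^i$, then all leaves below $y^i$ exceed $x$, so none of $W_0,\dots,W_x$ writes the gate. Whether or not it was set in this round, its copy is valid at some version from $e$ to level $-1$. It is therefore consistent with any old relay, and $z_{j,i}$ is old. If $z_{j,i-1}$ is not old, then $y^{i-1}=x^{i-1}$, so this relay and the gate have both been set to level $x$.

Finally, $z_{j,L}$ is old, and is consistent with every cold item at version $e$. □

To handle the oracle, we allow the policy to see some future writes. Call a policy *informed* if it always knows the input up to the end of the first pass that has not yet begun, or the whole input if no such pass remains.

**Lemma 4:** *On these inputs, an informed policy can simulate a perfect oracle.* □

**Proof:** Fix a cached copy of $d$. If no pass remains to begin, the whole input is known. Otherwise let $R_u=\{d\}$ be the read of $d$ in the next pass.

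Suppose that a valid continuation serves the copy after $R_u$. The copy is not too stale at $R_u$, since staleness only grows. It is also no older than any copy of $d$ served before $R_u$. So the continuation can be changed to serve it at $R_u$.

Any valid partial schedule can be completed by serving current copies. Hence the copy is non-obsolete exactly when some valid partial continuation serves it at or before $R_u$. This depends only on the input up to $R_u$. □

**Lemma 5:** *In each round, a deterministic informed policy serves in expectation at least $LN/16$ distinct copies born in that round, whatever its cache size.* □

**Proof:** Condition on all random choices except $x=x_j$ of this round. For each $y$, all inputs with $x\ge y$ agree up to the end of block $y$. The policy therefore behaves identically on them through the first pass of block $y$. Let $Y\subseteq[0,N-2]$ be the set of $y$ for which, in that pass, it serves every hot item with the copy born at level $y$. The set $Y$ does not depend on $x$.

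The policy serves at least $L\cdot|Y\cap[0,x]|$ distinct hot copies born in the round.

Suppose that $x\notin Y$. In block $x$, hot copies older than level $x$ are too stale. So some hot item $a$ is served with a copy born at level $x+1$ or later. The link $\{a,z_{j,0}\}$ is then served at a snapshot of at least level $x+1$.

Every relay and gate in $\mathrm{probe}_j(x+1)$ is written by $W_{x+1}$. Once such an item has been served at level $x+1$ or later, so is every later read that contains it. By induction along the probe, all its reads are served at level $x+1$ or later. Thus all $LN$ cold items are served with the copies created by $W_0$.

If $|Y|\le(N-1)/2$, the cold items contribute at least $LN/2$ in expectation. Otherwise, summing over the outcomes $x\in Y$, the hot items contribute at least
$$L\cdot\frac{1+2+\dots+|Y|}{N-1}\ \ge\ \frac{L(N-1)}8\ \ge\ \frac{LN}{16}.\qquad\square$$

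**Proof of Theorem 1(2):** Copies born in different rounds are different, and each served copy must be fetched. By Lemmas 4 and 5, every deterministic policy with a perfect oracle has expected cost at least $QLN^2/16$. Averaging over its random bits gives the same bound for a randomized policy. By Lemma 3, letting $Q\to\infty$ shows that its competitive ratio is at least $N/176$.

Let $M=\min\{s,k/(6\log k)\}$. If $M<2$, the claim follows because no ratio below 1 is possible. Otherwise let $N$ be the largest power of two that is at most $M$. Then $2\le N\le s$, $6N\log N\le k$, and $N>M/2$. □

## 5 A Characterization of Version Choices

In Section 4, each newer version of a hot item caused trouble at an earlier read. The optimum paid $O(\log N)$ per round for $N$ such choices. We now show that no request sequence can offer substantially more choices at that price.

**Plans.** Fix a version $p$, called the *base*. For $t\le h\le m$ with $p\le\mathrm{now}(t)$, a *plan on $[t,h]$* is a monotone map
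$$v:[t,h]\to[p,\mathrm{now}(t)].$$
A plan need not respect the staleness bound. It *counts* the copy $(d,\lfloor v(u)\rfloor_d)$ whenever
$$u\in[t,h],\qquad d\in R_u,\qquad v(u)>p,\qquad d\text{ is written in }(p,\mathrm{now}(t)].$$
Its *weight* is the number of distinct copies that it counts.

Every copy born after $p$ that the plan uses is counted. Plans on $[t,h]$ and their weights depend only on the reads and on the writes before $R_t$. A semi-online policy therefore knows them when it serves $R_t$.

**Ladders.** Let $f\ge1$ be an integer. An *$f$-ladder of length $r$* consists of an item $a$ and

- indices $t_1<\dots<t_r$ of reads containing $a$,
- horizons $h_1\ge\dots\ge h_r\ge t_r$, and
- versions $p<\lambda_1<\dots<\lambda_r\le\mathrm{now}(t_1)$ at which $a$ is written,

with the following two properties.

(L1) For each $j$, some plan $V_j$ on $[t_j,h_j]$ of weight at most $f$ has $V_j(t_j)\ge\lambda_j$.

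(L2) For each $j<r$, no plan $v$ on $[t_j,h_j]$ of weight at most $2f$ has $v(t_j)\ge\lambda_{j+1}$.

**Theorem 6:** *Every $f$-ladder has length less than $27^f$.* □

The bound does not depend on the number of items, reads or writes. In the proof we repeatedly keep about a third of the ladder. Each step is paid for by a counted copy in every plan that remains.

**Proof:** We maintain a nonempty set $J\subseteq[1,r]$, a version $\alpha\ge p$, and a set $K$ of items containing $a$, such that

(I1) $\alpha<\lambda_j$ for all $j\in J$; and

(I2) for all $j\in J$ and $d\in K$, the plan $V_j$ counts a copy of $d$.

Initially $J=[1,r]$, $\alpha=p$ and $K=\{a\}$. By (I2), we always have $|K|\le f$.

**One step.** Suppose that $|J|\ge3$. Put $\beta=\lambda_{\max J}$, and call an item *live* if it is written in $(\alpha,\beta]$. The item $a$ is live. Since $(\alpha,\beta]\subseteq(p,\mathrm{now}(t_1)]$, the plan $V_j$ counts its copy of a live item $d\in R_u$ whenever $V_j(u)>p$.

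For each live $d\in K$, take its first write after $\alpha$. Let $\mu$ be the latest of these writes. Then $\alpha<\mu\le\beta$, and every live item of $K$ is written in $(\alpha,\mu]$.

Discard from $J$ its largest index, and the index with $\lambda_j=\mu$ if there is one. Split the remaining indices into three sets:

- $J_1$ contains those with $\lambda_j<\mu$;
- $J_2$ contains those with $\lambda_j>\mu$ for which $V_j$ counts a copy born in $(\alpha,\mu]$;
- $J_3$ contains the others with $\lambda_j>\mu$.

The new $J$ is a largest of these sets. If it is $J_1$, nothing else changes. If it is $J_2$, we replace $\alpha$ by $\mu$. If it is $J_3$, we add to $K$ the item given by the claim below. In each case (I1) and (I2) are preserved.

**Claim.** *If $J_3\neq\emptyset$, there is an item $d\notin K$ such that every $V_j$ with $j\in J_3$ counts a copy of $d$.*

To prove this, let $i=\max J_3$. Call $t_i$ *reached*. Call $u\in(t_i,h_i]$ reached if $R_u$ shares a live item with an earlier reached read. Let $u^*$ be the first reached read that contains a live item outside $K$. If there is none, put $u^*=h_i$.

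Every $V_j$ with $j\in J_3$ is defined on $[t_i,h_i]$, since $j\le i$. We show by induction on $u$ that
$$V_j(u)>\mu\qquad\text{for all }j\in J_3\text{ and all reached }u\le u^*.\tag{2}$$

For $u=t_i$, we have $V_j(t_i)\ge\lfloor V_j(t_j)\rfloor_a\ge\lambda_j>\mu$.

Otherwise $R_u$ shares a live item $d$ with a reached $u'<u$. Since $u'<u^*$, we have $d\in K$, so $d$ is written in $(\alpha,\mu]$. By induction $V_j(u')>\mu$. Hence the copy of $d$ that $V_j$ uses at $u'$ is counted and is born after $\alpha$. As $j\in J_3$, it is born after $\mu$. Monotonicity gives $V_j(u)>\mu$, which proves (2).

If some reached read contains a live item outside $K$, then (2) at $u^*$ proves the claim. Suppose that none does. Then (2) holds for all reached reads. Define, on $[t_i,h_i]$,
$$v(u)=\begin{cases}\max\{V_i(u),\beta\}&\text{if }u\text{ is reached},\\ V_i(u)&\text{otherwise.}\end{cases}$$
The values of $v$ lie in $[p,\mathrm{now}(t_i)]$. By (2), each changed value moves within $(\alpha,\beta]$. So $v$ and $V_i$ use the same copy of every item that is not live.

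The map $v$ is monotone. To see this, let $u<u'$ and $d\in R_u\cap R_{u'}$. If the copy of $d$ at $u$ is unchanged, then $\lfloor v(u)\rfloor_d\le V_i(u')\le v(u')$. If it is changed, then $d$ is live, $u$ is reached and $v(u)=\beta$. In that case $u'$ is reached too, and $v(u')\ge\beta$.

By (2), $v$ and $V_i$ exceed $p$ at the same reads. So any copy counted by $v$ but not by $V_i$ has the form $(d,\lfloor\beta\rfloor_d)$, where $d$ is a live item of a reached read. All such items lie in $K$. Thus $v$ has weight at most $f+|K|\le2f$.

Finally, $i<\max J$ because the largest index was discarded. Therefore $v(t_i)\ge\beta\ge\lambda_{i+1}$. This contradicts (L2) and proves the claim.

**Number of steps.** Repeat the step until $|J|\le2$. The intervals $(\alpha,\beta]$ are nested over time, and $K$ only grows.

- When $J_1$ is chosen, the new $\beta$ is below $\mu$. An item of $K$ that determined $\mu$ stops being live and never becomes live again. This happens at most $f$ times.
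- The steps that choose $J_2$ have disjoint intervals $(\alpha,\mu]$. For any $j$ in the final $J$, the plan $V_j$ counts a copy born in each of them. So there are at most $f$ such steps.
- When $J_3$ is chosen, $K$ grows. This happens at most $f-1$ times.

There are at most $3f-1$ steps. Each keeps at least $(|J|-2)/3$ indices, so it divides $|J|+1$ by at most 3. Hence $r+1\le3\cdot3^{3f-1}=27^f$. □

## 6 An Order-Optimal Policy for the Semi-Online Model

We now present `Horizon`, a policy that chooses snapshots. Evictions follow $\Pi$ as in Section 3. Put
$$f=\lfloor(\log k)/7\rfloor .$$

**The `Horizon` policy.** As shown in Algorithm 1, the policy works in phases. A phase has a base $p$, a horizon $h$ and a collection $\mathcal V$ of plans. A read is served at
$$\mathrm{cur}(t)=\max\big(\{p\}\cup\{v(t):v\in\mathcal V\}\big).$$

If this snapshot is too stale, the read is *forced*. The policy then determines how long any plan of weight at most $f$ can last. Among the plans of weight at most $2f$ that last equally long, it adopts one that is freshest now.

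**ALGORITHM 1:** The `Horizon` policy

```
Initially p ← 0, h ← m, 𝒱 ← ∅.

Upon read R_t:
1  if t > h then NewPhase
2  else if cur(t) < low(t) then                    // R_t is forced
3      h ← the largest h' in [t, h] such that some plan v on [t, h']
           of weight ≤ f has v(t) ≥ low(t); or t − 1 if there is none
4      if t > h or |𝒱| = f · 27^f then NewPhase
5      else add to 𝒱 a plan v on [t, h] of weight ≤ 2f maximizing v(t)
6  serve R_t at snapshot cur(t)

Procedure NewPhase:  p ← now(t), h ← m, 𝒱 ← ∅
```

A read that calls `NewPhase` *closes* the old phase and is served in the new one.

**Lemma 7:** *`Horizon` produces a valid MCC schedule with at most $2k$ refreshes per phase.* □

**Proof:** Within a phase $h$ never increases, so every plan in $\mathcal V$ is defined whenever it is consulted. A plan that witnesses line 3 is a candidate in line 5. Hence $\mathrm{low}(t)\le\mathrm{cur}(t)\le\mathrm{now}(t)$ in line 6.

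Extend each plan by the value $p$ to the earlier reads of its phase. It remains monotone. The snapshots of the phase are the pointwise maximum of $p$ and these maps, so they are monotone. They are also at least $p$, while all snapshots of earlier phases are at most $p$. Thus the whole schedule is valid.

Consider a refresh that fetches a copy born at or before $p$. That copy is $(d,\lfloor p\rfloor_d)$. The copy it replaces is older, so it was fetched before the phase, and $d$ has been resident ever since. There are at most $k$ such refreshes.

Every other refresh fetches a copy counted by a plan of the phase. There are at most
$$2f\cdot f\,27^f\le 4^f\,27^f\le2^{7f}\le k$$
such copies. □

**Charging the optimum.** Fix an optimal schedule, with snapshots $\sigma^*$. Consider a closed phase with base $p$, and let $p'$ be the next base. Its *charge* is the number of distinct copies served by the optimal schedule that are born or expire in $(p,p']$.

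These intervals are disjoint for different phases. A copy is born once and expires at most once. So the charges sum to at most $2\,\mathrm{OPT}$.

**Lemma 8:** *Every closed phase has charge at least $f+1$.* □

**Proof:** Let $R_e$ close the phase, so that $p'=\mathrm{now}(e)$. There are two cases.

*(1) The phase closes because $e>h$.* Then $h=e-1<m$. So line 3 lowered $h$ to this value at some forced read $R_t$ with $t\le e$. Consequently, every plan on $[t,e]$ with $v(t)\ge\mathrm{low}(t)$ has weight more than $f$. One such plan is
$$v(u)=\max\{p,\ \min\{\sigma^*(u),\mathrm{now}(t)\}\}.$$

Suppose that $v$ counts a copy of $d$ at $u$. Then $\sigma^*(u)\in(p,p']$, and $d$ is written in $(p,p']$. If that write is at or before $\sigma^*(u)$, the optimum's copy of $d$ at $u$ is born in $(p,p']$. Otherwise the copy expires in $(p,p']$. Either way it is charged.

The copy counted by $v$ is
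$$\big(d,\ \min\{\lfloor\sigma^*(u)\rfloor_d,\lfloor\mathrm{now}(t)\rfloor_d\}\big),$$
which is determined by this charged copy. So the charge is at least the weight of $v$, which exceeds $f$.

*(2) The phase closes with $e\le h$ and $|\mathcal V|=f\,27^f$.* At a forced read $R_t$, some item $a\in R_t$ is written at $\mathrm{low}(t)>p$. Any plan with $v(t)\ge\mathrm{low}(t)$ counts a copy of $a$. Since line 3 found such a plan at $R_e$, we have $f\ge1$.

For each of the $f\,27^f$ reads $R_t$ that added a plan, choose such an item $a$. The optimum serves a copy of $a$ born in $[\mathrm{low}(t),\mathrm{now}(t)]\subseteq(p,p']$, and this copy is charged.

Suppose that the charge is at most $f$. Then $r=27^f$ of these reads, say $t_1<\dots<t_r$, have the same item $a$ and the same charged copy. Put $\lambda_j=\mathrm{low}(t_j)$. Let $h_j$ be the horizon set at $t_j$, and let $v_j$ be the plan added there. We check that these form an $f$-ladder.

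We have $h_1\ge\dots\ge h_r\ge t_r$. The common copy is born no earlier than any $\lambda_j$, and it is served at $t_1$. So $p<\lambda_j\le\mathrm{now}(t_1)$ for all $j$. Line 3 gives (L1), and line 5 gives $v_j(t_j)\ge\lambda_j$.

For $j<r$, we also have $v_j(t_j)<\lambda_{j+1}$. Otherwise, since $a$ is written at $\lambda_{j+1}$, monotonicity would give $v_j(t_{j+1})\ge\lambda_{j+1}$, and $R_{t_{j+1}}$ would not be forced. It follows that $\lambda_j<\lambda_{j+1}$. The maximality of $v_j(t_j)$ in line 5 then gives (L2).

This is an $f$-ladder of length $27^f$, contrary to Theorem 6. □

**Proof of Theorem 1(1):** By Lemma 8, there are at most $2\,\mathrm{OPT}/(f+1)$ closed phases, and one further phase. By (1), Lemma 7 and $f+1>(\log k)/7$, the cost of `Horizon` is at most
$$\mathrm{OPT}+2k\Big(\frac{2\,\mathrm{OPT}}{f+1}+1\Big)\ \le\ \Big(1+\frac{28k}{\log k}\Big)\mathrm{OPT}+2k .$$
Given $k$ and $s$, use either `Horizon` or the policy of Proposition 2, whichever has the smaller ratio. □

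## 7 Conclusion

With free version selection and sequences of unrestricted length, semi-online MCC has competitive ratio $\Theta(\min\{s+1,k/\log k\})$. When $s=O(k/\log k)$, offline paging that always serves current data is already optimal up to a constant factor. For larger $s$, planning versions against the known reads keeps the ratio at $\Theta(k/\log k)$. Randomization, extra memory and perfect detection of obsolete items improve these bounds by at most a constant factor.

Two questions are not addressed here. One is whether a polynomial-time policy attains the ratio $O(k/\log k)$. The other is the exact dependence of the ratio on the length of the batch.
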